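# The Limiting Risk of Plug-in Shrinkage from Past Experiments: A Regression Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm with many past experiments can use them to estimate the effect of a new intervention, at the price of some bias. Zhang, Ham, and Jasin (2026) propose an estimator that learns the borrowing weights from one part of each experiment and applies them to the other part. Their main asymptotic theorem gives its limiting mean squared error (MSE) as the number of past experiments grows. We give a short proof of this theorem. The estimator is exactly a fitted value from a one-variable ridge regression of testing means on pilot means. Its limit therefore follows from the limits of two averages and one slope, with no analysis of the weights. The same representation shows that the theorem's uniform integrability assumption follows from its other assumptions.

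## 1. Introduction

Past experiments are an inexpensive source of information about a new treatment effect. They concern different interventions, however, so each is biased for the current target by an unknown amount. An analyst who wants to borrow from them must estimate these biases from noisy data.

Zhang, Ham, and Jasin (2026), henceforth ZHJ, do this by splitting every experiment into a pilot sample and a testing sample. The pilot samples supply estimates of the MSE-optimal weights, which are then applied to the testing means. Theorem 3 of ZHJ gives the limiting MSE of this *general plug-in estimator* as the number $M$ of past experiments grows. It underlies their finding that heterogeneity among past experiments can both help and hurt.

The theorem appears to require a study of $M$ dependent random weights, defined through the inverse of a random $M\times M$ matrix. Can this be avoided? We show that it can. Plot each experiment's testing mean against its pilot mean, fit a suitably weighted and penalized line, and read off its height at the target's pilot mean. The result is the plug-in estimator, so it is enough to find the limit of the line.

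### 1.1. Literature Review and Contributions

The link between shrinkage and regression is classical. Stigler (1990) uses it to explain and prove Stein's result. Krutchkoff (1967) bases an empirical Bayes method on an independent second measurement of each unit. Closest to our argument, Coey and Cunningham (2019) shrink treatment effects by regressing one part of each experiment on another, and Ignatiadis et al. (2021) prove guarantees for such regressions in terms of risk averaged over units. These papers start from a regression. We show that an estimator defined in a different way is one, and we study its risk for a single fixed target.

Two other known ideas enter. Weights that trade squared imbalance against variance are equivalent to ridge regression; see Bruns-Smith et al. (2026, Remark 2 and Appendix A.4 of the arXiv version) and the earlier work cited there. Lemma 1 below is an instance of this equivalence, and we prove it directly. Our limiting slope is the reliability ratio of measurement-error theory (Fuller 1987).

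We make two contributions. First, we simplify the proof of ZHJ's Theorem 3. Their proof, the only earlier one we know, solves for every weight and finds the growth rate of the weights' common denominator. It then treats conditional bias and conditional variance separately. The variance argument needs a quadratic identity for the weights, a rate for their sum, and a bound on the largest estimated precision. Our proof needs none of these steps. It shares with theirs only routine tools: Cauchy–Schwarz, Chebyshev's inequality, and Vitali's convergence theorem. Second, by a separate argument, we remove the theorem's uniform integrability assumption.

Section 2 states the model. Section 3 presents the regression representation, the theorem, and its strengthening. Section 4 concludes. Appendices A and B contain the whole proof of the theorem, and Appendix C proves the strengthening.

## 2. Problem Formulation

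### 2.1. Sampling Model

We label the target experiment $0$ and the auxiliary experiments $1,2,\ldots$. Experiment $i$ has mean $\theta+\epsilon_i$, where the biases $\epsilon_i$ are fixed and $\epsilon_0=0$. Let $\theta+X_i$ and $\theta+Y_i$ be its pilot and testing means. Let $\widehat V_i$ be the pilot-based estimate of the variance of its testing mean, and let $p_i:=1/\widehat V_i$ be the estimated precision.

**Assumption 1 (Working model for sample summaries).** The variables $X_i,Y_i,\widehat V_i$, $i\ge0$, are mutually independent, with
$$
X_i\sim N(\epsilon_i,V_{i,\mathrm{pi}}),\qquad
Y_i\sim N(\epsilon_i,V_{i,\mathrm{te}}),\qquad
\widehat V_i\sim V_{i,\mathrm{te}}\,\chi^2_{\nu_i}/\nu_i .
$$
All variances and degrees of freedom are positive and do not depend on $M$.

This is the model for the summaries that ZHJ impose through their Assumptions 1 and 2 and the sample split. In their notation, $\theta+X_0=\bar A_{\mathrm{pi}}$, $\theta+Y_0=\bar A_{\mathrm{te}}$, and $V_{0,\mathrm{pi}}=V_{A,\mathrm{pi}}$. Our index $i\ge1$ corresponds to their subscript $B,i$.

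### 2.2. The Plug-in Shrinkage Estimator

The estimated biases are $\hat\epsilon_i:=X_i-X_0$, so that $\hat\epsilon_0=0$. With $\hat{\boldsymbol\epsilon}:=(\hat\epsilon_1,\ldots,\hat\epsilon_M)^\top$, define the positive definite matrix and the weights
$$
\widehat Q:=\hat{\boldsymbol\epsilon}\hat{\boldsymbol\epsilon}^\top
+\operatorname{diag}(\widehat V_1,\ldots,\widehat V_M)
+\widehat V_0\mathbf 1\mathbf 1^\top,
\qquad
\hat{\boldsymbol w}:=\widehat V_0\,\widehat Q^{-1}\mathbf 1 .
$$
The estimator $\hat\theta_M$ puts weight $\hat w_i$ on the testing mean of auxiliary experiment $i$, and weight $1-\mathbf 1^\top\hat{\boldsymbol w}$ on that of the target. Thus
$$
\hat\theta_M-\theta=Y_0+\sum_{i=1}^M\hat w_i\,(Y_i-Y_0). \tag{1}
$$

## 3. The Plug-in Estimator as a Regression

### 3.1. An Exact Representation

Define the precision-weighted means and cross-product
$$
\bar X:=\frac{\sum_{i=0}^M p_iX_i}{\sum_{i=0}^M p_i},\qquad
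\bar Y:=\frac{\sum_{i=0}^M p_iY_i}{\sum_{i=0}^M p_i},\qquad
S_{XY}:=\sum_{i=0}^M p_i(X_i-\bar X)(Y_i-\bar Y),
$$
and define $S_{XX}$ and $S_{YY}$ in the same way.

**Lemma 1 (Regression representation).** *For every $M\ge1$,*
$$
\hat\theta_M-\theta=\bar Y+b\,(X_0-\bar X),
\qquad
b:=\frac{S_{XY}}{1+S_{XX}}. \tag{2}
$$

Lemma 1 is algebraic and uses no distributional assumption. Without the $1$ in the denominator, (2) would be the usual weighted least-squares line evaluated at $X_0$.

### 3.2. $M$-Asymptotic Analysis

The following conditions are Assumption 3 of ZHJ. Let $\mathcal T_M$ be the $\sigma$-field of the pilot data of experiments $0,\ldots,M$. It is independent of the testing means.

**Assumption 2 ($M$-asymptotic regularity).**

**(A1) Regularity.** For some $0<\underline v<\overline v<\infty$, both $V_{i,\mathrm{pi}}$ and $V_{i,\mathrm{te}}$ lie in $[\underline v,\overline v]$ for all $i\ge1$. Also, $\sup_{i\ge1}|\epsilon_i|<\infty$ and $\inf_{i\ge1}\nu_i>4$.

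**(A2) Averaging.** For some finite constants $\tilde\mu_0,\tilde\mu_1,\tilde\mu_2,\tilde\nu$,
$$
\frac1M\sum_{i=1}^M p_i\,\bigl(1,\ \epsilon_i,\ \epsilon_i^2,\ V_{i,\mathrm{pi}}\bigr)
\xrightarrow{p}(\tilde\mu_0,\ \tilde\mu_1,\ \tilde\mu_2,\ \tilde\nu).
$$

**(A3) Uniform integrability.** The sequences $\operatorname{Var}(\hat\theta_M\mid\mathcal T_M)$ and $\{\mathbb E(\hat\theta_M-\theta\mid\mathcal T_M)\}^2$, $M\ge1$, are uniformly integrable.

Write
$$
\tilde A:=\tilde\mu_0\tilde\mu_2-\tilde\mu_1^2,
\qquad
\tilde\Delta:=\tilde A+\tilde\mu_0\tilde\nu .
$$

**Theorem 1 (ZHJ, Theorem 3).** *Under Assumptions 1 and 2, $\tilde\Delta>0$ and*
$$
\hat\theta_M-\theta\xrightarrow[M\to\infty]{L^2}
\frac{\tilde\mu_1\tilde\nu+\tilde A X_0}{\tilde\Delta}.
$$
*In particular,*
$$
\mathbb E\bigl[(\hat\theta_M-\theta)^2\bigr]\xrightarrow[M\to\infty]{}
\mathrm{MSE}_\infty
=\frac{(\tilde\mu_1\tilde\nu)^2+V_{0,\mathrm{pi}}\tilde A^2}{\tilde\Delta^2}.
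$$

Conditions (A1) and (A2) describe the archive of experiments. Condition (A3) concerns the estimator itself and is harder to check. Our next result shows that it never needs to be checked.

**Proposition 1 (Uniform integrability is automatic).** *Under Assumption 1 and (A1),*
$$
\sup_{M\ge1}\ \mathbb E\,|\hat\theta_M-\theta|^{5/2}<\infty .
$$
*Consequently (A3) holds, and it can be deleted from the hypotheses of Theorem 1.*

### 3.3. Interpreting the Limiting Expression

Let $m:=\tilde\mu_1/\tilde\mu_0$, $d:=\tilde\mu_2/\tilde\mu_0-m^2$, and $v:=\tilde\nu/\tilde\mu_0$. These are the archive's precision-weighted average bias, bias dispersion, and pilot noise. The proof shows that the fitted line converges to the line through $(m,m)$ with slope
$$
\lambda:=\frac{\tilde A}{\tilde\Delta}=\frac{d}{d+v}.
$$
This slope is the share of the variation in pilot means that comes from true differences between experiments. The limiting error is $(1-\lambda)m+\lambda X_0$, and therefore
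$$
\mathrm{MSE}_\infty=(1-\lambda)^2m^2+\lambda^2V_{0,\mathrm{pi}} .
$$

This gives a direct reading of the tradeoff identified by ZHJ. A more dispersed archive produces a steeper line. A steeper line passes on less of the archive's average bias and more of the noise in the target's pilot mean.

## 4. Concluding Remark

Although the general plug-in estimator assigns $M$ weights, it fits only an intercept and a slope. Its limiting MSE is thus a consequence of the law of large numbers for simple regression. The representation also places the estimator among experiment-splitting methods, whose tools may be useful for designing other rules for borrowing from past experiments.

## Appendix A. Proof of Lemma 1

Let $a:=\bar Y+b(X_0-\bar X)$. For $0\le i\le M$, define the weighted residual
$$
r_i:=p_i\,(Y_i-a-b\hat\epsilon_i)=p_i\bigl\{(Y_i-\bar Y)-b(X_i-\bar X)\bigr\}.
$$
The second form gives the normal equations
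$$
\sum_{i=0}^M r_i=0,
\qquad
\sum_{i=0}^M r_i\hat\epsilon_i=S_{XY}-bS_{XX}=b .
$$
Since $\hat\epsilon_0=0$, the vector $\boldsymbol r:=(r_1,\ldots,r_M)^\top$ satisfies
$$
\hat{\boldsymbol\epsilon}^\top\boldsymbol r=b,
\qquad
\widehat V_0\mathbf 1^\top\boldsymbol r=-\widehat V_0r_0=a-Y_0 .
$$
Hence, for $1\le i\le M$,
$$
(\widehat Q\boldsymbol r)_i=b\hat\epsilon_i+(Y_i-a-b\hat\epsilon_i)+(a-Y_0)=Y_i-Y_0 .
$$
Substituting into (1) and using $\hat{\boldsymbol w}^\top\widehat Q=\widehat V_0\mathbf 1^\top$, we obtain
$$
\hat\theta_M-\theta=Y_0+\hat{\boldsymbol w}^\top\widehat Q\boldsymbol r
=Y_0+\widehat V_0\mathbf 1^\top\boldsymbol r=a. \qquad\blacksquare
$$

## Appendix B. Proof of Theorem 1

**Step 1: The law of large numbers.** By (A1), Jensen's inequality, and the formula for inverse chi-squared moments, there is a constant $C$ such that, for all $i\ge1$,
$$
\mathbb E\,p_i\ge\frac1{\overline v},
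\qquad
\mathbb E\,p_i^2=\frac{\nu_i^2}{V_{i,\mathrm{te}}^2(\nu_i-2)(\nu_i-4)}\le C. \tag{3}
$$
Let $U_i:=p_i\,(1,X_i,Y_i,X_iY_i,X_i^2)$. By independence,
$$
\mathbb E(U_i\mid p_i)=p_i\,(1,\ \epsilon_i,\ \epsilon_i,\ \epsilon_i^2,\ \epsilon_i^2+V_{i,\mathrm{pi}}).
$$
The vectors $U_i-\mathbb E(U_i\mid p_i)$, $i\ge1$, are independent and centered. Their second moments are bounded by (3) and (A1), so their average tends to zero in probability by Chebyshev's inequality. Also $U_0/M\to0$. Condition (A2) therefore gives
$$
\frac1M\sum_{i=0}^M U_i\xrightarrow{p}
(\tilde\mu_0,\ \tilde\mu_1,\ \tilde\mu_1,\ \tilde\mu_2,\ \tilde\mu_2+\tilde\nu). \tag{4}
$$

Likewise $M^{-1}\sum_{i=1}^M(p_i-\mathbb Ep_i)\xrightarrow{p}0$, so $\tilde\mu_0\ge1/\overline v>0$. Passing to the limit in (A2) gives $\tilde\nu\ge\underline v\,\tilde\mu_0$ and, by Cauchy–Schwarz, $\tilde A\ge0$. Thus $\tilde\Delta>0$.

**Step 2: The limiting line.** With $m=\tilde\mu_1/\tilde\mu_0$, (4) yields
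$$
\bar X,\ \bar Y\xrightarrow{p}m,
\qquad
\frac{S_{XY}}M\xrightarrow{p}\tilde\mu_2-\tilde\mu_0m^2=\frac{\tilde A}{\tilde\mu_0},
\qquad
\frac{S_{XX}}M\xrightarrow{p}\tilde\mu_2+\tilde\nu-\tilde\mu_0m^2=\frac{\tilde\Delta}{\tilde\mu_0}.
$$
Hence $b\xrightarrow{p}\tilde A/\tilde\Delta$, and Lemma 1 gives
$$
\hat\theta_M-\theta\xrightarrow{p}
m+\frac{\tilde A}{\tilde\Delta}(X_0-m)
=\frac{\tilde\mu_1\tilde\nu+\tilde AX_0}{\tilde\Delta}. \tag{5}
$$

**Step 3: Second moments.** Given $\mathcal T_M$, the error (1) is a nondegenerate Gaussian variable. We can therefore write it as $\beta_M+s_MZ_M$, where $\beta_M$ and $s_M^2$ are its conditional mean and variance, and $Z_M\sim N(0,1)$ is independent of $\mathcal T_M$. By Cauchy–Schwarz,
$$
(\hat\theta_M-\theta)^2\le H_MG_M,
\qquad H_M:=\beta_M^2+s_M^2,\quad G_M:=1+Z_M^2 .
$$
By independence,
$$
\mathbb E\bigl[H_MG_M\mathbf 1\{H_MG_M>K^2\}\bigr]
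\le 2\,\mathbb E\bigl[H_M\mathbf 1\{H_M>K\}\bigr]
+\mathbb E[H_M]\ \mathbb E\bigl[G_M\mathbf 1\{G_M>K\}\bigr].
$$
The sequence $H_M$ is uniformly integrable by (A3), and the law of $G_M$ does not depend on $M$. So the right side tends to zero as $K\to\infty$, uniformly in $M$.

The squared errors are thus uniformly integrable, and Vitali's theorem turns (5) into convergence in $L^2$. Since $X_0\sim N(0,V_{0,\mathrm{pi}})$, the second moment of the limit is $\mathrm{MSE}_\infty$. $\blacksquare$

## Appendix C. Proof of Proposition 1

Write $\|\cdot\|_q$ for the $L^q$ norm, and let $C$ denote finite constants independent of $M$. By (A1), the variables $X_i$ and $Y_i$ are bounded in every $L^q$ with $1\le q<\infty$. The same holds for $\bar X$ and $\bar Y$, because they are convex combinations of these variables with coefficients independent of them. In view of (2), it remains to control the slope. By Cauchy–Schwarz,
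$$
b^2\le\frac{S_{XX}S_{YY}}{(1+S_{XX})^2}\le\frac{S_{YY}}{1+S_{XX}}. \tag{6}
$$

**The numerator.** A weighted mean minimizes the weighted sum of squared deviations, so $S_{YY}\le\sum_{i=1}^Mp_i(Y_i-Y_0)^2$. Independence, (3), and the triangle inequality give
$$
\|S_{YY}\|_2\le CM. \tag{7}
$$

**The denominator.** We use a standard device for negative moments, which is to bound a sum of independent terms below by their geometric mean. Suppose $n:=\lfloor M/2\rfloor\ge24$, and define the independent variables
$$
W_j:=\frac{(X_{2j}-X_{2j-1})^2}{\widehat V_{2j}+\widehat V_{2j-1}},
\qquad j=1,\ldots,n .
$$
Cauchy–Schwarz gives $W_j\le p_{2j}(X_{2j}-\bar X)^2+p_{2j-1}(X_{2j-1}-\bar X)^2$. Therefore
$$
S_{XX}\ge\sum_{j=1}^nW_j\ge n\prod_{j=1}^nW_j^{1/n}.
$$
The density of $X_{2j}-X_{2j-1}$ is at most $(4\pi\underline v)^{-1/2}$, and $\int_{-1}^1|x|^{-1/2}\,dx=4$. By independence and Jensen's inequality,
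$$
\mathbb E\,W_j^{-1/4}\le(2\overline v)^{1/4}\bigl\{1+4(4\pi\underline v)^{-1/2}\bigr\}=:L .
$$
Since $24/n\le1$, a second use of Jensen's inequality gives
$$
\mathbb E\bigl[(n/S_{XX})^6\bigr]
\le\prod_{j=1}^n\mathbb E\,W_j^{-6/n}
\le\prod_{j=1}^n\bigl(\mathbb E\,W_j^{-1/4}\bigr)^{24/n}\le L^{24}.
$$
For $M<48$ we simply use $1+S_{XX}\ge1$. Hence, for every $M\ge1$,
$$
\bigl\|(1+S_{XX})^{-1}\bigr\|_6\le C/M. \tag{8}
$$

**Conclusion.** Hölder's inequality and (6)–(8) give $\|b^2\|_{3/2}\le C$, so $b$ is bounded in $L^3$. Applying Hölder's inequality to (2),
$$
\|\hat\theta_M-\theta\|_{5/2}
\le\|\bar Y\|_{5/2}+\|b\|_3\,\|X_0-\bar X\|_{15}\le C .
$$
Both sequences in (A3) are nonnegative and at most $\mathbb E[(\hat\theta_M-\theta)^2\mid\mathcal T_M]$. By the conditional Jensen inequality they are bounded in $L^{5/4}$, and hence uniformly integrable. $\blacksquare$
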